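\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\eps}{\varepsilon}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Reg}{Reg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Opponent Selection in Rating Systems:\\ What Can and Cannot Be Forged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Players of a rated game can often choose whom they play.
Bodwin and Zhang showed that the Sonas rating system leaves a player indifferent among reasonably matched opponents, provided that those opponents are rated correctly or are all misrated by the same amount.

We drop this proviso.
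The system must learn every rating from the games, which are played honestly but paired adaptively by the players.
For a class of skill curves that includes those of Elo and Sonas, we prove three results.
\begin{itemize}
\item Sonas is not immune to opponent selection.
In a large enough, otherwise idle pool of equally skilled players, one player can gain $\Omega(T^{1/3})$ points in an expected $T$ games.

\item We determine, up to constant factors, which distortions can be forged against \emph{every} rating system.
With $n$ players and at most $n$ games, there is a system whose total squared error in win probability, inside every group of players, is $O(\log n)$ per member with high probability.
Conversely, take any connected pattern of at most $n^{1/3}$ games and two skill profiles under which these games are reasonably matched.
If the profiles differ by a small multiple of $\log n$ in the same sense, then the pattern can be played under either one (up to rounding), among other games, with identically distributed logs.

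\item Consequently, the best accuracy that such a pattern can guarantee for a rating difference is $\Theta(\sqrt{R^*\log n})$, when both quantities are capped at a constant.
Here $R^*$ is an efficiently computable variant of effective resistance.
When all games are reasonably matched, this accuracy is attained in polynomial time.
\end{itemize}
\end{abstract}

\section{Introduction}

A rating system turns a record of wins and losses into a number for each player.
Players care about these numbers, and most platforms let them issue challenges, decline challenges, or stop playing.
Using this freedom to influence the ratings is called \emph{opponent selection}.

Bodwin and Zhang \cite{BZ} asked which rating systems resist opponent selection.
They studied systems that are one-dimensional, memoryless, and zero-sum, and they called such a system \emph{opponent indifferent} if a player's expected gain is the same against all correctly rated opponents.
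They proved that this property rules out long chains of skill.
They then restricted it to reasonably matched opponents, and showed that a strong form of the restricted property characterizes systems like that of Sonas \cite{Sonas}.
They left open what can be achieved by systems with memory, several dimensions, hidden ratings, or updates that are not zero-sum.

These definitions take the errors in the opponents' ratings as given.
In a real pool, the opponents' ratings come from games that were also selected by the players.
We therefore ask how far opponent selection can distort the ratings of a whole pool, when the rating system is allowed to be anything at all.

\subsection{A General Model of Opponent Selection}

A player of true rating $x$ beats a player of true rating $y$ with probability $\sigma(x-y)$.
We assume that the \emph{skill curve} $\sigma:\rr\to(0,1)$ is nondecreasing and Lipschitz, that $\sigma(z)+\sigma(-z)=1$, and that on $[-2,2]$ it is twice continuously differentiable with $\sigma'>0$.
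After a choice of units, this covers the logistic curve of Elo, the Gaussian curve, and the Sonas curve, which is linear up to a threshold and then constant at a value below $1$.
A game is \emph{close} if the two true ratings differ by at most $1$.
Constants may depend on $\sigma$, and logarithms are natural.

\begin{definition}[Seasons]
A \textbf{season of size $n$} has players $1,\dots,n$, with true ratings $\theta\in\rr^n$ that may be drawn at random at the start, and it has at most $n$ games.
Before each game, a \textbf{scheduler} picks an ordered pair $(u,v)$ of distinct players or ends the season.
It may use $\theta$, all earlier results, and private randomness.
Conditioned on all of this, $u$ wins with probability $\sigma(\theta_u-\theta_v)$.
The \textbf{log} is the ordered list of pairings and results.
\end{definition}

The scheduler stands for the combined choices of the players and the matchmaker.
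Nobody throws a game.

\begin{definition}[Rating Systems]
A \textbf{rating system} is any map, possibly randomized, from logs to vectors $r\in\rr^n$ of current ratings.
\end{definition}

The \emph{match graph} $G$ is the multigraph with one edge for each game.
For an edge $e=(u,v)$ and a vector $x$, we write $\nabla_e x:=x_u-x_v$ and $p_e(x):=\sigma(\nabla_e x)$.
For a multigraph $H$, we write $H[U]$ for the edges with both ends in $U$.

\subsection{Our Results}

\subsubsection{An Attack on Sonas and First Main Result}

Elo and Sonas with a constant $K$-factor use the following update.
When players with current ratings $r_u,r_v$ meet, and $W\in\{0,1\}$ indicates a win for $u$,
\begin{equation}\label{eq:update}
K\big(W-\sigma(r_u-r_v)\big)\text{ points are moved from $v$ to $u$.}
\end{equation}

\begin{theorem}[First Main Result]\label{thm:pump}
Fix $K>0$ and use the update \eqref{eq:update}.
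Consider $2h+1$ players whose true and current ratings are all $0$, and suppose that one of them takes part in every game and chooses each opponent.
This player can reach a rating of at least $K(h-1/2)$ in an expected $O(h^3)$ games, where the constant depends on $K$ and $\sigma$.
\end{theorem}

So $T$ honest games yield $\Omega(T^{1/3})$ points.
For comparison, Shah \cite{Shah} showed that in standard Elo, a coalition that \emph{fixes the results} of all $T$ games gains only $T^{1/3}$, up to a logarithmic factor.
Theorem \ref{thm:pump} is consistent with \cite{BZ}, because the attacker creates the misrated opponents that it later exploits.

\subsubsection{Forgery and Second Main Result}

Our central result identifies how much of this vulnerability is unavoidable.
The relevant measure of distortion is taken per player, in the worst group of players.

\begin{definition}[Discrepancy]
The \textbf{discrepancy} between rating vectors $x,y$ on a multigraph $H$ is
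$$D_H(x,y):=\max_{\emptyset\ne U\subseteq V(H)}\ \frac1{|U|}\sum_{e\in H[U]}\big(p_e(x)-p_e(y)\big)^2 .$$
\end{definition}

Note that $\sqrt{D_H}$ satisfies the triangle inequality, and that $D_H$ can only grow when players or games are added to $H$.

\begin{definition}[Staging]
A season of size $n$ \textbf{stages} $(H,x)$ if, with probability at least $1-1/n$, its scheduler ends by naming a \textbf{cast}.
This is an injection $\varphi:V(H)\to\{1,\dots,n\}$ that embeds $H$ as a subgraph of $G$, with multiplicities, such that $|\theta_{\varphi(v)}-x_v|\le n^{-1/2}$ for all $v$.
The season has a \textbf{fixed schedule} if all pairings and the cast are drawn before the first game.
\end{definition}

\begin{theorem}[Second Main Result]\label{thm:main}
There are constants $C,c>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item[(a)] There is a deterministic rating system such that, in every season of size $n$, with probability at least $1-1/n$ we have $D_G(r,\theta)\le C\log n$ after every game.

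\item[(b)] Let $H$ be a connected multigraph with $1\le m\le n^{1/3}$ edges, all of which are close under both $x$ and $y$.
If $D_H(x,y)\le c\log n$, then there are seasons of size $n$ staging $(H,x)$ and $(H,y)$ in which the log and the cast have exactly the same joint distribution.

\item[(c)] If in addition $D_H(x,y)\le c\log n/\log(2m)$, then the season staging $(H,x)$ can be taken to have a fixed schedule, with the two distributions now within total variation distance $1/n$.
\end{enumerate}
\end{theorem}

Part (a) places no restriction on the true ratings or on who plays whom.
It also shows that (b) is tight for every $H$.
Indeed, if $D_H(x,y)\ge 5C\log n$, then asking whether $r\circ\varphi$ is nearer to $x$ or to $y$ tells any two stagings apart, with error probability at most $2/n$.
Informally, \emph{each player can forge $\Theta(\log n)$ units of evidence}.

The strategy behind (b) and (c) is mild.
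Newcomers play down a prescribed list of opponents, and each one decides when to quit based on its own skill and its own results.

Part (c) says that strategic players of skill $y$ receive the ratings of non-strategic players of skill $x$, whatever the rating system.
For example, let $H$ be a chain with $L$ links and $q$ games per link, where $Lq\le n^{1/3}$.
Let $y=0$, and let $x$ rise by a small constant times $1/\sqrt q$ along each link.
Any system that can recognize this skill chain on fixed schedules will then award a lead of order $L/\sqrt q$ to one of $L+1$ equally skilled players.
Thus a conflict between skill chains and immunity to opponent selection, which \cite{BZ} found in their model, is present for all rating systems in ours.

\subsubsection{Selection Resistance and Third Main Result}

We next ask how well a pattern of games determines the difference between two players $s,t$.
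On a fixed schedule, the answer is governed by the effective resistance $R_H(s,t)$, where each game is a unit resistor \cite{HOS,Chen}.
For instance, with the Sonas curve and close games, least squares has standard error $O(\sqrt{R_H(s,t)})$.
Under opponent selection, a different quantity takes this role.

\begin{definition}[Selection Resistance]
For a probability vector $\omega$ on $V(H)$, give each edge $e=(u,v)$ the conductance $\omega_e:=\min(\omega_u,\omega_v)$, and let $R_\omega(s,t)$ be the resulting effective resistance.
The \textbf{selection resistance} is $R^*_H(s,t):=\min_\omega R_\omega(s,t)$.
\end{definition}

\begin{definition}[Guaranteed Accuracy]
The \textbf{error} on a pair of players $u,v$ is $|(r_u-r_v)-(\theta_u-\theta_v)|$.
A rating system \textbf{guarantees accuracy $\eps$} on $(H,s,t)$ if, in every season of size $n$, with probability at least $2/3$ its final error on $\varphi(s),\varphi(t)$ is at most $\eps$ for every embedding $\varphi$ of $H$ into the close games of $G$.
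We write $\err_n(H,s,t)$ for the infimum of such $\eps$ over all rating systems.
\end{definition}

\begin{theorem}[Third Main Result]\label{thm:pairs}
Let $n$ be large, let $H$ be a connected multigraph with at most $n^{1/3}$ edges, and let $s\ne t$ be vertices of $H$.
Then
$$\min\{1,\err_n(H,s,t)\}=\Theta\Big(\min\Big\{1,\sqrt{R^*_H(s,t)\log n}\Big\}\Big).$$
Both minima can be dropped if every adjacent pair in $H$ is joined by at least $C'\log n$ edges, for a suitable constant $C'$.
The system of Theorem \ref{thm:main}(a) attains these bounds for all $(H,s,t)$ at once.
\end{theorem}

We do not know how to run that system in polynomial time.
When all games of the season are close, Theorem \ref{thm:efficient} gives a polynomial-time system with the same accuracy on pairs.

The following values are checked in Appendix \ref{app}.
Except in the second row, each adjacent pair plays $q$ games.
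\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c}
Pattern joining $s$ and $t$ & $R$ & $R^*$\\ \hline
Head-to-head match & $1/q$ & $2/q$\\
Chain with $q_i$ games on link $i$ & $\sum_i 1/q_i$ & $\Theta\big((\sum_i 1/\sqrt{q_i})^2\big)$\\
$k$ common opponents & $2/(kq)$ & $2(k+2)/(kq)$\\
Round robin of $k$ players & $2/(kq)$ & $2/q$\\
Chain of $L$ leagues of size $k$ & $\Theta\big((1/k+L/k^2)/q\big)$ & $\Theta\big((1+L^2/k)/q\big)$
\end{tabular}
\end{center}
Along a chain, standard errors add where variances used to.
Many common opponents are worth little more than one, but large leagues do shorten a long chain.

Our lower bounds concern guarantees that hold whenever $H$ occurs in the log, and the seasons that prove them contain many games outside $H$.
A particular log may support a better estimate, because of the order of its games or the absence of other games.

\subsection{Further Details on Previous Work}

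\paragraph{Manipulation of Ratings.}
Ebtekar and Liu \cite{EL} and Shah \cite{Shah} study players who alter the results of games.
For honest games, Nozawa \cite{Nozawa} proves that rating-based matchmaking widens the spread of Elo ratings, even when all skills are equal.
Theorem \ref{thm:pump} shows that one player can produce this effect and collect the proceeds.
Examples in which strategic pairing weakens the link between skill and rating appear in \cite{OS}.
These works analyze particular systems.

\paragraph{Comparison Graphs.}
Yang, Chen, Orecchia, and Ma \cite{YCOM} handle an adversary who adds edges to a random comparison graph.
They reweight the likelihood using a convex program, an idea that we also use in Theorem \ref{thm:efficient}.
Their analysis needs weights that are independent of the results.
Yang and Ma \cite{YM} give bounds in terms of algebraic connectivity for fixed designs, and extend them to an adversary who sees the initial results and then adds comparisons.
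In our model, no part of the schedule is fixed in advance.

\paragraph{Adaptively Collected Data.}
Standard confidence sets for adaptive least squares \cite{APS,RV} control the sum in the definition of $D_G$ when $U$ is the whole pool.
For a pair of players and close games, they give an error of about $\sqrt{|V(G)|\,R_G(s,t)}$, up to logarithms, which corresponds to uniform $\omega$.
Our Lemma \ref{lem:noise} is the same martingale argument, applied to all groups at once.
For general linear models, a loss depending on the dimension is known to be necessary on specially constructed designs \cite{KDLMW,Lat}; see also \cite{LYGKZ}.
To our knowledge, matching upper and lower bounds for each individual comparison graph are new.

\paragraph{Other Ingredients.}
It is well known that different dropout mechanisms can explain the same observed data \cite{MBSK}.
Lemma \ref{lem:audition} is a quantitative construction of this kind, based on rejection sampling.
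The weights $\min(\omega_u,\omega_v)$, their level sets, and the peeling order in Section \ref{sec:assembly} come from Charikar's treatment of densest subgraphs \cite{Charikar}.
Minimizing effective resistance by convex programming is studied in \cite{GBS}.

\subsection{Open Problems and Future Directions}

\begin{enumerate}
\item Can Theorem \ref{thm:main}(a) be achieved in polynomial time, or by a system that updates only the two participants of each game?
\item What replaces $R^*$ if the pattern also prescribes the order of its games?
\item What can be forged when only a few players are strategic?
\item Is the factor $\log(2m)$ in Theorem \ref{thm:main}(c) necessary?
\end{enumerate}

\section{Preliminaries}

Let $\mu>0$ be the minimum of $\sigma'$ on $[-2,2]$.
Since $\sigma$ is monotone,
\begin{equation}\label{eq:slope}
|\sigma(g+d)-\sigma(g)|\ge\mu\min\{1,|d|\}\qquad\text{for all } |g|\le1,\ d\in\rr.
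\end{equation}
For a game $e=(u,v)$, let $W_e\in\{0,1\}$ indicate a win for $u$, and let $\xi_e:=W_e-p_e(\theta)$.
All of our upper bounds use the following lemma.

\begin{lemma}\label{lem:noise}
Let $\chi:\rr\to\rr$ be bounded and nondecreasing, and let $b$ be a real function on ordered pairs of players, which may depend on $\theta$.
There is a constant $C_0$, depending only on $\chi$, such that in every season of size $n\ge2$ the following holds with probability at least $1-1/n$.
After every game, for every set $U$ of players and every $x\in\rr^n$, the numbers $f_e:=\chi(\nabla_e x)-b_e$ satisfy
$$\sum_{e\in G[U]}\xi_ef_e\le\frac14\sum_{e\in G[U]}f_e^2+C_0|U|\log n.$$
\end{lemma}

\begin{proof}
Condition on $\theta$.
Let $\bar\chi$ be $\chi$ rounded down to a multiple of $1/n$, and let $\bar f_e:=\bar\chi(\nabla_ex)-b_e$.
The step function $\bar\chi$ has $O(n)$ jumps.
So the values of $\bar f$ on ordered pairs from $U$ are determined by the position of $x|_U$ relative to $N=O(n^3)$ hyperplanes in $\rr^U$.
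Such an arrangement has at most $(2N+1)^{|U|}\le n^{A|U|}$ faces, for a constant $A$.

Fix $U$ and one of these choices of $\bar f$.
Given the past and the pairing, $\xi_e$ has mean zero and lies in an interval of length $1$.
By Hoeffding's lemma,
$$\exp\Big(\sum_{e\in G[U]}\big(\xi_e\bar f_e-\bar f_e^2/8\big)\Big)$$
is a supermartingale starting at $1$.
By Ville's inequality, the probability that it ever exceeds $n^{(A+3)|U|}$ is at most $n^{-(A+3)|U|}$.
A union bound over nonempty $U$ and over $\bar f$ gives failure probability at most
$$\sum_{k\ge1}n^k\cdot n^{Ak}\cdot n^{-(A+3)k}\le1/n.$$
Finally, there are at most $n$ games, $|f_e-\bar f_e|\le1/n$, and $\bar f_e^2\le2f_e^2+2/n^2$.
So outside the failure event, the claimed inequality holds with last term $(A+3)|U|\log n+2$.
\end{proof}

For a multigraph $H$, a set $U\subseteq V(H)$, and a probability vector $\omega$, we write
$$\En_U(x):=\sum_{e\in H[U]}(\nabla_ex)^2,\qquad
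\En_\omega(x):=\sum_{e\in H}\omega_e(\nabla_ex)^2,\qquad
\Lambda_H(x):=\max_{U\ne\emptyset}\frac{\En_U(x)}{|U|}.$$
The level sets $U_\tau:=\{v:\omega_v>\tau\}$ satisfy, for any numbers $z_e$,
\begin{equation}\label{eq:levels}
\sum_{e\in H}\omega_ez_e=\int_0^\infty\sum_{e\in H[U_\tau]}z_e\,d\tau
\qquad\text{and}\qquad\int_0^\infty|U_\tau|\,d\tau=1 .
\end{equation}

\section{Opponent Selection Against Elo and Sonas}

Two equally skilled players who keep playing each other have a constant rating sum and a fluctuating rating gap.
By choosing when to stop, the attacker can approximately choose how the sum is split.
Our plan is to use this to tilt the whole pool into a ladder.

\begin{lemma}\label{lem:gap}
Two players of equal true rating play repeatedly under \eqref{eq:update}.
Suppose that their current rating gap starts in $J:=[-7K,7K]$, and let $I\subseteq J$ be a closed interval of length $2K$.
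Then the gap reaches $I$ in $O(1)$ expected games, uniformly over $I$ and the starting gap.
\end{lemma}

\begin{proof}
Let $p:=\sigma(7K)\in(1/2,1)$.
A game changes the gap $g$ by $2K(W-\sigma(g))$, where $W$ is a fair bit.
Steps have length at most $2K$, so the gap cannot jump over $I$ or $J$.
Inside $J$, the gap moves in each direction with probability $1/2$, by at least $2K(1-p)$.
So from anywhere in $J$, it reaches $I$ within $b:=\lceil7/(1-p)\rceil$ games with probability at least $2^{-b}$.

If this attempt fails, then $|g|\le7K+2Kb$.
Outside $J$, the expected decrease of $|g|$ per game is at least $2K(p-1/2)$.
By optional stopping, the gap returns to $J$ in $O(1)$ expected games, and a new attempt begins.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pump}]
For bookkeeping, place the players in slots $-h,\dots,h$, with the attacker in slot $h$.
Let $S_j$ be the sum of the current ratings in slots $i\le j$, so that $S_{-h-1}=S_h=0$.
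There are $h^2$ rounds.
In round $\tau$, the target rating of slot $i$ is $K\tau i/h^2$, and the target for $S_j$ is
$$S_j^\tau:=\frac{K\tau}{h^2}\sum_{i=-h}^ji .$$
Note that $|S^\tau_j-S^{\tau-1}_j|\le K$, and that initially $S_j=S_j^0=0$.

In each round, the attacker walks from slot $h$ to slot $-h$ and back.
To move between slots $j$ and $j+1$, it exchanges slots with its neighbor, and then plays that neighbor until $|S_j-S^\tau_j|\le K/2$.
This changes no partial sum other than $S_j$.
Hence $|S_j-S_j^\tau|\le K/2$ for all $j$ at the end of round $\tau$, and between the moves of round $\tau$ we have
\begin{equation}\label{eq:invariant}
|S_j-S_j^\tau|\le3K/2\qquad\text{for all }j.
\end{equation}

Whenever \eqref{eq:invariant} holds, each slot is within $3K$ of its target, so adjacent slots differ by at most $7K$.
Each move therefore starts with a gap in $J$.
The gap between slots $j+1$ and $j$ is $S_{j+1}+S_{j-1}-2S_j$, so the move ends when the gap enters a closed interval of length $2K$.
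This interval lies in $J$, since \eqref{eq:invariant} holds at each of its points.
By Lemma \ref{lem:gap}, each of the $4h^3$ moves takes $O(1)$ expected games.
At the end, the attacker's rating $-S_{h-1}$ is within $K/2$ of $Kh$.
\end{proof}

We comment that the proof uses only monotonicity, symmetry, and $1/2<\sigma(7K)<1$.
So it also applies to the curve $1/2+az$ clipped to $[0,1]$, when $0<14aK<1$.
There a game sends $g$ to $(1-2aK)g\pm K$, which preserves $|g|<1/(2a)$.
Thus \emph{every} game of the attack lies in the range where this system is strongly $P$ opponent indifferent in the sense of \cite{BZ}, with $P=1/2$.

\section{Forgery}

\subsection{A System That Limits Forgery}

Our system looks for ratings that fit the games inside every group nearly as well as that group's own best fit.
Define
$$Q_U(x):=\sum_{e\in G[U]}\big(W_e-p_e(x)\big)^2,\qquad
\Reg(x):=\max_{U\ne\emptyset}\frac{Q_U(x)-\inf Q_U}{|U|}.$$
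The system outputs a vector $r$ with $\Reg(r)\le\inf\Reg+1$, chosen by any fixed rule.

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Apply Lemma \ref{lem:noise} with $\chi=\sigma$ and $b_e=p_e(\theta)$, so that $f_e=p_e(x)-p_e(\theta)$.
For all $U$ and $x$,
\begin{equation}\label{eq:basic}
Q_U(x)-Q_U(\theta)=\sum_{e\in G[U]}\big(f_e^2-2\xi_ef_e\big)\ge\frac12\sum_{e\in G[U]}f_e^2-2C_0|U|\log n .
\end{equation}
In particular $\Reg(\theta)\le2C_0\log n$, and so
$$Q_U(r)-Q_U(\theta)\le|U|\Reg(r)\le|U|(2C_0\log n+1).$$
Taking $x=r$ in \eqref{eq:basic} gives $D_G(r,\theta)\le8C_0\log n+2$.
\end{proof}

\subsection{Forging One Player}

We will fill the roles of $H$ one at a time, using the following procedure.

\begin{definition}[Auditions]
In an \textbf{audition}, a newcomer with a random true rating plays a list of $k$ opponents in order; the list may contain repeats.
After each game, including the last, the newcomer may quit, with a probability depending on its true rating and its results.
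It is \textbf{accepted} if it never quits.
The \textbf{record} consists of its results and whether it was accepted.
The audition is \textbf{blind} if the decisions to quit ignore the results.
\end{definition}

\begin{lemma}\label{lem:audition}
Let $0<\eta\le1$ and $k\ge1$.
Let $x_0,\dots,x_k$ and $y_0,\dots,y_k$ be ratings such that, for $1\le j\le k$,
$$g_j:=x_0-x_j\in[-1,1],\qquad a_j:=(y_0-y_j)-g_j\in\eta\zz\cap[-3,3],$$
and suppose that $\sum_ja_j^2\le B$.
After a reordering of the indices $1,\dots,k$, there are two auditions, against opponents of true ratings $x_1,\dots,x_k$ and $y_1,\dots,y_k$ respectively, such that:
\begin{enumerate}
\item[(i)] their records have the same distribution;
\item[(ii)] an accepted newcomer has true rating $x_0$ in the first and $y_0$ in the second;
\item[(iii)] whenever game $j$ is played, its true rating gap is within $16|a_j|$ of $g_j$;
\item[(iv)] the acceptance probability is at least $\frac{\eta}{49}\exp\big(-C_1(B+\sqrt{B\log(2k)})\big)$, for a constant $C_1$.
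\end{enumerate}
\end{lemma}

The idea is to keep the conditional distribution of the gap in the \emph{next} game the same in both auditions.
A change of opponent shifts one of these distributions relative to the other, and we use quitting to cancel the shift.
This becomes more expensive as the newcomer's results accumulate, so the large shifts should come first.

\begin{proof}
\emph{The order.}
For $i\ge0$, let block $i$ consist of the indices with $3\cdot2^{-i-1}<|a_j|\le3\cdot2^{-i}$.
List the blocks in increasing order of $i$, sort each block by the value of $a_j$, and put the indices with $a_j=0$ last.
In this order, set $a_{k+1}:=0$ and
$$\delta_j:=a_{j+1}-a_j,\qquad\rho_j:=\sum_{l=j}^k|\delta_l|,\qquad Z_j:=\eta\zz\cap[-\rho_j,\rho_j].$$
In particular $\rho_{k+1}=0$ and $Z_{k+1}=\{0\}$.
The steps inside block $i$ have total length at most $6\cdot2^{-i}$, and the step that leaves it has length at most $6\cdot2^{-i}$.
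So $\rho_j\le24\cdot2^{-i}$ for $j$ in block $i$, which gives
\begin{equation}\label{eq:radius}
\rho_j\le16|a_j|,\qquad\rho_1\le24,\qquad|Z_1|\le49/\eta.
\end{equation}

\emph{The two auditions.}
Draw $z_1$ uniformly from $Z_1$.
In the first audition, the newcomer has true rating $x_0+z_1$, and we set $z_j:=z_1$ for all $j\le k+1$.
In the second, it has true rating $y_0+z_1-a_1$, and we set $z_j:=z_1+a_j-a_1$.
In both cases the true gap in game $j$ is $g_j+z_j$, and $z_{j+1}-z_j\in\{0,\delta_j\}$.
Also, $z_{k+1}=0$ exactly when the newcomer has the rating required in (ii).

Write the results as $w_j\in\{+1,-1\}$, and let
$$\ell_j(z):=\sum_{i=1}^j\log\sigma\big(w_i(g_i+z)\big),\qquad\ell_0:=0.$$
Let $M_j$ be the Lipschitz constant of $\ell_j$ on $[-\rho_j,\rho_j]$, and let $\kappa_j:=\exp(-|\delta_j|M_j)$.
These are functions of $w_1,\dots,w_j$ alone.
After game $j$, the newcomer quits if $z_{j+1}\notin Z_{j+1}$.
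Otherwise it continues with probability
$$\kappa_j\exp\big(\ell_j(z_{j+1})-\ell_j(z_j)\big).$$
This is at most $1$, since $z_j$ and $z_{j+1}$ lie in $[-\rho_j,\rho_j]$ and differ by at most $|\delta_j|$.
Properties (ii) and (iii) follow from $Z_{k+1}=\{0\}$ and \eqref{eq:radius}.

\emph{The records agree.}
We claim that in both auditions, for $0\le j\le k$ and $z\in Z_{j+1}$,
\begin{equation}\label{eq:mass}
\Pr\big[\text{results }w_1,\dots,w_j,\text{ has not quit after game }j,\ z_{j+1}=z\big]
=\frac{e^{\ell_j(z)}}{|Z_1|}\prod_{i\le j}\kappa_i .
\end{equation}
This is clear for $j=0$.
For $j\ge1$, the event $z_{j+1}=z$ is the event $z_j=z^-$, where $z^-=z$ in the first audition and $z^-=z-\delta_j$ in the second.
In either case $z^-\in Z_j$, since $\rho_j=\rho_{j+1}+|\delta_j|$.
By induction, the probability is
$$\frac{e^{\ell_{j-1}(z^-)}}{|Z_1|}\prod_{i<j}\kappa_i\ \cdot\ \sigma\big(w_j(g_j+z^-)\big)\ \cdot\ \kappa_je^{\ell_j(z)-\ell_j(z^-)} .$$
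The factors involving $z^-$ cancel, which proves \eqref{eq:mass}.

Summing \eqref{eq:mass} over $z$ gives the probability of continuing after a given sequence of results.
Summing it against $\sigma(w_{j+1}(g_{j+1}+z))$ gives the probability of each extension of that sequence by one game.
These numbers determine the distribution of the record, so (i) holds.

\emph{The acceptance probability.}
Let $\ee_0$ denote expectation over independent results with true gaps $g_1,\dots,g_k$.
By \eqref{eq:mass} with $j=k$ and Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Pr[\text{accept}]=\frac1{|Z_1|}\,\ee_0\prod_{j\le k}\kappa_j\ \ge\ \frac{\eta}{49}\exp\Big(-\sum_j|\delta_j|\,\ee_0M_j\Big).
\end{equation}
The function $\log\sigma$ is Lipschitz on $[-25,25]$ and has a bounded second derivative on $[-2,2]$.
Therefore
\begin{equation}\label{eq:lip}
M_j\le\begin{cases}O(j\rho_j)&\text{if }\rho_j>1,\\
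|\ell_j'(z)|+O(j\rho_j)&\text{if }\rho_j\le1,\text{ for any }z\in[-\rho_j,\rho_j].\end{cases}
\end{equation}
Suppose that $|z|\le1$ and that the results are drawn with true gaps $g_i+z$.
Then $\ell_j'(z)$ is a sum of $j$ independent bounded terms, and term $i$ has mean $\sigma'(g_i+z)-\sigma'(-g_i-z)=0$.
Taking $z=0$, we get $\ee_0M_j=O(\sqrt j+j\rho_j)$.
Since $|\delta_j|=\rho_j-\rho_{j+1}$, summation by parts gives
\begin{align*}
\sum_j|\delta_j|\,j\rho_j&\le\sum_jj(\rho_j^2-\rho_{j+1}^2)=\sum_j\rho_j^2\le256B,\tag*{by \eqref{eq:radius}}\\
\sum_j|\delta_j|\sqrt j&=\sum_j\rho_j\big(\sqrt j-\sqrt{j-1}\big)\le\sum_j\frac{\rho_j}{\sqrt j}\le16\sqrt{B(1+\log k)}.\tag*{Cauchy--Schwarz}
\end{align*}
Substituting into \eqref{eq:jensen} proves (iv).
\end{proof}

\begin{lemma}\label{lem:blind}
Let $n\ge3$, and replace $\log(2k)$ by $\log(2k)\log n$ in Lemma \ref{lem:audition}(iv), with a larger constant $C_1$.
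Then we can also ensure that the first audition can be coupled to a blind audition satisfying (ii), so that their records differ with probability at most $k/n^3$.
\end{lemma}

\begin{proof}
Let $\overline M_j:=C_2(\sqrt{j\log n}+j\rho_j)$ for a large constant $C_2$, and repeat the construction with $\max(M_j,\overline M_j)$ in place of $M_j$.
The proofs of (i)--(iii) are unchanged.
We have $\ee_0\max(M_j,\overline M_j)=O(\sqrt{j\log n}+j\rho_j)$, which gives the new form of (iv).

In the first audition $z_{j+1}=z_j$, so the results affect quitting only through $\kappa_j$.
Using $\overline M_j$ alone therefore makes it blind.
Couple the two versions by drawing $z_1$, all $k$ potential results, and the quitting coins in advance.
They agree unless $M_j>\overline M_j$ for some $j$ with $z_1\in Z_j$.
By \eqref{eq:lip} with $z=z_1$ and Hoeffding's inequality, this has probability at most $n^{-3}$ for each $j$.
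\end{proof}

\subsection{Forging a Pattern}\label{sec:assembly}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
Let $\eta:=n^{-1/2}$, and let $\Delta$ be $y-x$ with each entry rounded to the nearest multiple of $\eta$.
Every edge of $H$ is close under $x$ and $y$, so
$$|\nabla_e\Delta|\le3\qquad\text{and}\qquad|\nabla_e\Delta|\le|p_e(x)-p_e(y)|/\mu+\eta .$$
Hence $2\Lambda_H(\Delta)\le B$, where $B:=4D_H(x,y)/\mu^2+4n^{-2/3}$.

By averaging, every nonempty $U$ has a vertex whose edges in $H[U]$ satisfy $\sum(\nabla_e\Delta)^2\le B$.
Remove such vertices one at a time, starting from $U=V(H)$, and reverse the order of removal.
In the resulting order, the edges from each vertex to earlier vertices satisfy $\sum(\nabla_e\Delta)^2\le B$.

We fill the roles in this order, giving role $v$ to a player of true rating $x_v$ in the first season and $x_v+\Delta_v$ in the second.
There are at most $m+1$ roles, so we may reserve $N:=\lfloor n/(m+1)\rfloor$ newcomers for each.
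Any remaining players have rating $0$ and never play.
If $v$ has no edges to earlier vertices, then its first newcomer has the required rating and takes the role.
Otherwise its newcomers take the audition of Lemma \ref{lem:audition} one after another, with one game for each edge to an earlier role, until one is accepted.
If none is accepted, the season ends without a cast.
There are at most $Nm\le n$ games in total.

By (ii), the players who fill earlier roles have deterministic true ratings.
So the audition for each role is determined in advance, and the true ratings of all newcomers can be drawn independently at the start.
By (i) and induction over the auditions, the sequence of records has the same distribution in both seasons.
The log and the cast are the same function of this sequence in both.

It remains to check that a cast is found.
For $c$ small and $n$ large, we have $C_1(B+\sqrt{B\log(2m)})\le\frac1{10}\log n$.
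By (iv), each newcomer is then accepted with probability at least $n^{-3/5}/49$.
Since $N\ge n^{2/3}/3$, some role goes unfilled with probability at most $(m+1)\exp(-n^{1/15}/147)\le n^{-2}$.
This proves (b).

For (c), use the auditions of Lemma \ref{lem:blind}.
The stronger hypothesis gives $C_1(B+\sqrt{B\log(2m)\log n})\le\frac1{10}\log n$, so the argument above still applies.
Now make every audition of the first season blind.
This changes the log and cast with probability at most $Nm/n^3\le n^{-2}$, so a cast is still found with probability at least $1-2n^{-2}$.
No decision depends on a result any longer, so the pairings and the cast can be drawn before the first game.
\end{proof}

We note one consequence of (iii) for later use.
If $x=0$ and $|\nabla_ey|\le1/20$ for all $e\in H$, then $|\nabla_e\Delta|\le1/16$, and so \emph{all} games of both seasons in (b) are close.

\section{Selection Resistance}

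\subsection{Characterization of Guaranteed Accuracy}

\begin{lemma}\label{lem:dual}
Let $H$ be connected, let $s\ne t$, and let $X:=\{x\in[0,1]^{V(H)}:x_s=1,\ x_t=0\}$.
Then
$$1/R^*_H(s,t)=\min_{x\in X}\Lambda_H(x).$$
Moreover, $(x_s-x_t)^2\le R^*_H(s,t)\,\Lambda_H(x)$ for every $x\in\rr^{V(H)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:levels} we have $\En_\omega(x)\le\Lambda_H(x)$, with equality when $\omega$ is uniform on a maximizing set $U$.
The function $\En_\omega(x)$ is continuous, concave in $\omega$, and convex in $x$.
So
\begin{align*}
1/R^*_H(s,t)&=\max_\omega\min_{x\in X}\En_\omega(x)\tag*{Dirichlet principle}\\
&=\min_{x\in X}\max_\omega\En_\omega(x)=\min_{x\in X}\Lambda_H(x).\tag*{Minimax theorem}
\end{align*}
For the last claim, we may assume $x_s\ne x_t$.
Clip $x$ to the interval between $x_s$ and $x_t$, which does not increase $\Lambda_H$, and map it affinely into $X$.
\end{proof}

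\begin{proof}[Proof of Theorem \ref{thm:pairs}]
Write $R^*:=R^*_H(s,t)$.

\emph{Upper bound.}
Suppose that the conclusion of Theorem \ref{thm:main}(a) holds.
Identify $H$ with any copy of it among the close games, and let $d:=r-\theta$.
By \eqref{eq:slope},
\begin{equation}\label{eq:trunc}
\sum_{e\in H[U]}\min\{1,|\nabla_ed|\}^2\le C\mu^{-2}|U|\log n\qquad\text{for all }U\subseteq V(H).
\end{equation}
Clip $d$ to an interval of length $\min\{1,|d_s-d_t|\}$ lying between $d_s$ and $d_t$.
The resulting vector $\tilde d$ has $|\nabla_e\tilde d|\le\min\{1,|\nabla_ed|\}$, so $\Lambda_H(\tilde d)\le C\mu^{-2}\log n$.
By Lemma \ref{lem:dual},
$$\min\{1,|d_s-d_t|\}^2\le C\mu^{-2}R^*\log n,$$
which gives the capped bound.

Now suppose that each adjacent pair has at least $C'\log n$ edges, where $C':=2C\mu^{-2}+1$.
Applying \eqref{eq:trunc} to each such pair shows that $|\nabla_ed|<1$ on all edges of $H$.
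So $\Lambda_H(d)\le C\mu^{-2}\log n$, and no clipping is needed.

\emph{Lower bound.}
Let $x^*\in X$ satisfy $\Lambda_H(x^*)=1/R^*$, and let $c_1\le1/40$ be a small constant.
Set $y:=\gamma x^*$, where $\gamma:=c_1\min\{1,\sqrt{R^*\log n}\}$ for the capped bound and $\gamma:=c_1\sqrt{R^*\log n}$ for the uncapped one.
Then $\Lambda_H(y)\le c_1^2\log n$.
We also have $|\nabla_ey|\le2c_1$ for all edges.
In the capped case this holds because $\gamma\le c_1$.
In the uncapped case, it follows by taking $U$ to be the two ends of $e$, which are joined by at least $\log n$ edges.

Since $\sigma$ is Lipschitz, $D_H(0,y)\le c\log n$ when $c_1$ is small.
So Theorem \ref{thm:main}(b) gives seasons staging $(H,0)$ and $(H,y)$, with only close games, in which $(r,\varphi)$ has the same distribution.
Suppose that a system guarantees accuracy $\eps$.
With probability at least $2/3-1/n$, a cast exists and $r_{\varphi(s)}-r_{\varphi(t)}$ is within $\eps+2n^{-1/2}$ of $0$.
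The same holds with $\gamma$ in place of $0$.
These two events must intersect, so
$$\gamma\le2\eps+4n^{-1/2}.$$
Finally, $1/R^*=\Lambda_H(x^*)\le n^{1/3}$, so $\gamma\ge c_1n^{-1/6}$.
Thus $\eps\ge\gamma/3$ for large $n$.
\end{proof}

\subsection{A Polynomial-Time System}

The lower bound just proved uses only close games, so it also applies in the setting of the next theorem.
Here we assume that $\sigma$ can be evaluated in polynomial time.

\begin{theorem}\label{thm:efficient}
There is a polynomial-time rating system with the following property.
In every season of size $n\ge2$ in which all games are close, with probability at least $1-1/n$, after every game its error on every pair $s,t$ connected in $G$ is $O\big(\sqrt{R^*_G(s,t)\log n}\big)$.
\end{theorem}

Since $R^*_G\le R^*_H$ whenever $H$ is a subgraph of $G$, this matches Theorem \ref{thm:pairs}.

\begin{proof}
For each connected pair $s,t$, find a probability vector $\omega$ with $R_\omega(s,t)\le2R^*_G(s,t)$.
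This is a convex program, since $1/R_\omega(s,t)=\min_{x\in X}\En_\omega(x)$ is concave in $\omega$.
Let $\Phi$ be an antiderivative of $\sigma$.
Find a vector $x^{st}$ that minimizes, up to an additive $1$, the convex function
$$F(x):=\sum_{e\in G}\omega_e\big(\Phi(\nabla_ex)-W_e\nabla_ex\big)\qquad\text{subject to }|\nabla_ex|\le1\text{ for all }e\in G.$$
Both steps take polynomial time by standard convex programming.

The vector $\theta$ is feasible, and $\Phi''\ge\mu$ on $[-1,1]$.
So $d:=x^{st}-\theta$ satisfies $|\nabla_ed|\le2$ on $G$, and
$$1\ge F(x^{st})-F(\theta)\ge\frac\mu2\En_\omega(d)-\sum_{e\in G}\omega_e\xi_e\nabla_ed .$$
Apply Lemma \ref{lem:noise} with $b=0$ and $\chi(z)=\mu\max\{-2,\min\{z,2\}\}$.
Its conclusion holds for all sets and vectors at once.
We may therefore apply it to $d$ and the level sets of $\omega$, although these depend on the log.
Integrating with \eqref{eq:levels},
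$$\sum_{e\in G}\omega_e\xi_e\nabla_ed\le\frac\mu4\En_\omega(d)+\frac{C_0}{\mu}\log n .$$
Hence $\En_\omega(d)\le C_3\log n$ for a constant $C_3$.
By the Dirichlet principle,
$$|d_s-d_t|\le\eps_{st}:=\sqrt{C_3R_\omega(s,t)\log n}.$$

Finally, output any $r$ that satisfies
$$\big|(r_s-r_t)-(x^{st}_s-x^{st}_t)\big|\le\eps_{st}\qquad\text{for all connected pairs }s,t,$$
or output $0$ if there is none.
This is a linear program.
On the event of Lemma \ref{lem:noise}, $\theta$ is a solution, and every solution has error at most $2\eps_{st}$ on $s,t$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{APS} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{NeurIPS}, 2011.
\bibitem{BZ} G.~Bodwin and F.~Zhang. Opponent indifference in rating systems: A theoretical case for Sonas. arXiv:2209.03950, 2022.
\bibitem{Charikar} M.~Charikar. Greedy approximation algorithms for finding dense components in a graph. \emph{APPROX}, 2000.
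\bibitem{Chen} Y.~Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.
\bibitem{EL} A.~Ebtekar and P.~Liu. An Elo-like system for massive multiplayer competitions. arXiv:2101.00400, 2021.
\bibitem{GBS} A.~Ghosh, S.~Boyd, and A.~Saberi. Minimizing effective resistance of a graph. \emph{SIAM Review}, 50(1), 2008.
\bibitem{HOS} J.~M.~Hendrickx, A.~Olshevsky, and V.~Saligrama. Graph resistance and learning from pairwise comparisons. arXiv:1902.00141, 2019.
\bibitem{OS} \emph{How opponent selection shapes the skill-rating relationship of players in competitive games.} arXiv:2612.36952, 2026.
\bibitem{KDLMW} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey, and M.~J.~Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
\bibitem{Lat} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{COLT}, 2023.
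\bibitem{LYGKZ} L.~Lin, M.~Ying, S.~Ghosh, K.~Khamaru, and C.-H.~Zhang. Statistical limits of adaptive linear models: Low-dimensional estimation and inference. arXiv:2310.00532, 2023.
\bibitem{MBSK} G.~Molenberghs, C.~Beunckens, C.~Sotto, and M.~G.~Kenward. Every missingness not at random model has a missingness at random counterpart with equal fit. \emph{J.\ Royal Statistical Society B}, 70(2), 2008.
\bibitem{Nozawa} W.~Nozawa. Variance scaling of Elo ratings under rating-based matching. arXiv:2612.36369, 2026.
\bibitem{RV} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem{Shah} R.~Shah. Achieving the highest possible Elo rating. arXiv:2203.14567, 2022.
\bibitem{Sonas} J.~Sonas. The Sonas rating formula: Better than Elo? \emph{ChessBase News}, 2002.
\bibitem{YCOM} Y.~Yang, A.~Chen, L.~Orecchia, and C.~Ma. Top-$K$ ranking with a monotone adversary. arXiv:2402.07445, 2024.
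\bibitem{YM} Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.
\end{thebibliography}

\appendix
\section{Extra Proofs}\label{app}

We verify the table in the introduction.
The values of $R$ follow from symmetry and the series and parallel laws.
By Lemma \ref{lem:dual}, $\sqrt{R^*}$ is the largest value of $|x_s-x_t|$ subject to $\Lambda_H(x)\le1$.

\paragraph{Matches and chains.}
For a match, $\Lambda_H(x)=q(x_s-x_t)^2/2$, so $R^*=2/q$.
On a chain, $\Lambda_H(x)\le1$ therefore limits the increment on link $i$ to $\sqrt{2/q_i}$.
The increments $1/\sqrt{q_i}$ are feasible, since a set $U$ spans fewer than $|U|$ links.

\paragraph{Common opponents and round robins.}
Let $x_s=1$, $x_t=0$, and $x_v=1/2$ elsewhere.
With $k$ common opponents, $\Lambda_H(x)=kq/(2(k+2))$, and uniform weights give the matching bound $R^*\le(k+2)R$.
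In a round robin, $\Lambda_H(x)=q/2$, and the match between $s$ and $t$ gives $R^*\le2/q$.

\paragraph{Chains of leagues.}
Here $s$ is adjacent to all of the first league, $t$ is adjacent to all of the last, and consecutive leagues are completely joined.
Suppose that $\Lambda_H(x)\le1$.
By Jensen's inequality, the averages of $x$ on consecutive leagues differ by at most $\sqrt{2/(kq)}$.
Likewise, $x_s$ and $x_t$ are within $\sqrt{2/q}$ of the averages on their neighboring leagues.
This gives the upper bound.

For the lower bound we use two feasible vectors.
The first is $1/\sqrt q$ at $s$ and $0$ elsewhere.
The second is constant on each league, changes by $1/\sqrt{kq}$ from each league to the next, and gives $s$ and $t$ the values of their neighboring leagues.
Together they show that $R^*\ge\max\{1/q,\ (L-1)^2/(kq)\}$.

\end{document}
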